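# HOW LONG DOES A MEMORY PROTECT A MODEL? THE SAMPLE COST OF REPEATED CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many new tasks can a model learn before its stored examples stop protecting an old one? Replay and gradient projection reuse one reference set throughout adaptation. We determine how large this set must be, for any method, when the protected loss is convex and Lipschitz. To keep forgetting within a fixed budget while coming within $\alpha$ of the best safe model on $S$ successive tasks, $\widetilde\Theta(S/\alpha^2)$ examples are necessary and sufficient in high dimension. At fixed accuracy with $p$ parameters, the answer is $\widetilde\Theta(\min\{S,p\})$. The lower bound allows unlimited computation and reuse. In polynomial dimension, it holds even against a publicly known optimizer that has no information about the data. Deciding whether each of $S$ updates is harmful is known to take only $\widetilde O(\sqrt S/\alpha^2)$ examples, so over a model's lifetime harm is easier to detect than to correct. We match the lower bound with a controller that uses each example once, is not told when tasks change, and keeps every deployed model within budget.

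## 1 INTRODUCTION

A deployed model may be adapted many times, and each new task may depend on how the previous version behaved. The data that protect its earlier capabilities are usually collected once. Replay trains on these examples repeatedly, and projection methods repeatedly estimate a protected gradient from them (Lopez-Paz & Ranzato, 2017; Chaudhry et al., 2019). We ask how long such a memory can last.

Anonymous (2026) study a single update that is independent of the reference set. They show that its harm can be hard to detect, although a correction along the estimated gradient reliably lowers the protected loss. Their controller, DFRC, reuses one reference set for a whole run. Its forgetting bound contains a sampling term that they do not control under reuse, and they note that reuse breaks the independence their probability bounds require.

We show that no algorithm can remove this cost, and that it reverses the asymmetry. A verdict on an update reveals at most one bit about the memory. A correction that preserves progress is a vector, and it must fit some stored examples better than it fits the population. Those examples can then be useless on later tasks. In the worst case, each well-solved task uses up $\Omega(1/\alpha^2)$ of them.

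We make three contributions.

- We prove that the memory must grow linearly in the number of tasks until it is comparable to the number of parameters, even for smooth convex losses (Section 3.1).
- We prove the linear bound for an optimizer that sees only the deployed models and follows a rule known to the controller. This separates correction from detection (Sections 3.2 and 3.3).
- We give a single-use controller that attains the bound up to logarithms for arbitrary streams of proposals (Section 4).

## 2 RELATED WORK

Verwimp et al. (2021) observe overfitting to a replay memory, and Gong et al. (2026) give information-theoretic generalization bounds for replay. Chen et al. (2022) prove that retaining many tasks requires space linear in their number. We protect only one task and count examples, with no limit on space.

In adaptive data analysis, $\widetilde O(\sqrt S/\alpha^2)$ examples answer $S$ scalar queries (Dwork et al., 2015a; Bassily et al., 2016). Lower bounds trace examples and then exclude them from later queries (Hardt & Ullman, 2014; Steinke & Ullman, 2015). The closest result is due to Livni (2022): answering $S$ gradient queries of a convex loss takes $\Omega(\sqrt S/\alpha^2)$ examples if the analyst knows the distribution. Our bound is linear in $S$ and does not require the controller to estimate gradients. For analysts without such knowledge, Elder (2016) identifies obstacles for particular mechanisms, and Nissim et al. (2023) prove hardness for efficient mechanisms under cryptographic assumptions. Our bound for this case is unconditional.

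Our constructions use the nearly orthogonal hinges of Feldman (2016) and inner-product tracing (Dwork et al., 2015b). Attias et al. (2024) show that solving one stochastic convex problem can force a learner to memorize $\Omega(1/\alpha^2)$ examples. We also use randomly shifted rounding, as in Impagliazzo et al. (2022).

In constrained online learning, Yu et al. (2017) control cumulative violation of stochastic constraints. Feasibility at every step is known with exact feedback (Hutchinson & Alizadeh, 2025), and for noisy linear constraints with dimension-dependent regret (Hutchinson et al., 2024). We borrow safe rescaling from the latter. These methods query only deployed points, whereas a stored example can be evaluated anywhere. Our loss estimates use dyadic sums of differences, as Arora et al. (2023) do for gradients.

## 3 UNDERSTANDING THE LIFETIME OF A MEMORY

This section states the memory law and its lower bounds. Appendix A contains the proofs.

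**Problem setup.** Parameters lie in the Euclidean unit ball $\Theta\subset\mathbb R^p$, and the initial model is $0$. A known loss $\ell(\cdot\,;z)$ is convex, differentiable and 1-Lipschitz on $\Theta$. For an unknown distribution $\mathcal D$, the *forgetting* of $\theta$ is

$$f(\theta)=\mathbb E_{z\sim\mathcal D}[\ell(\theta;z)-\ell(0;z)].$$

Given a budget $\varepsilon\in(0,1]$, we call $\theta\in\Theta$ *safe* if $f(\theta)\le\varepsilon$.

A *controller* receives $N$ i.i.d. examples from $\mathcal D$ and may use them in any way. At each step $t=1,\dots,T$ it deploys $\theta_t\in\Theta$, and an *optimizer* returns a proposal $\Delta_t$ with $\|\Delta_t\|\le1$. The optimizer stands for everything that produces proposals, including the choice of tasks. It may depend on $\mathcal D$, on $\theta_1,\dots,\theta_t$ and on its own coins, but it has no other access to the memory. It is *blind* if its rule does not depend on $\mathcal D$.

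Staying at $0$ is always safe, so we must also measure progress. The *shortfall* over $S$ tasks is

$$R_S=\frac1T\max_{u_1,\dots,u_T}\ \sum_{t=1}^T\langle\Delta_t,u_t-\theta_t\rangle,\tag{1}$$

where the $u_t$ are safe and change at most $S-1$ times. If $\Delta_t=-\nabla F_t(\theta_t)$ for convex task losses $F_t$, then $R_S$ bounds the average excess task loss over every such sequence.

Let $N^\star(S,\alpha,p)$ be the smallest $N$ with the following property. For every loss and all sufficiently large $T$, some controller guarantees, for every distribution and optimizer, that with probability at least $2/3$ all deployed models are safe and $R_S\le\alpha$. Below, $c,C>0$ denote absolute constants, and tildes hide polylogarithmic factors in $S$, $1/\alpha$ and $1/\varepsilon$.

**Theorem 1 (Memory law).** *For $\varepsilon\le1/400$ and $0<\alpha<c$,*

$$c\,\min\Big\{\frac S{\alpha^2},\,p\Big\}\ \le\ N^\star(S,\alpha,p)\ \le\ \widetilde O\Big(\frac{\min\{S,p\}}{\varepsilon^2\alpha^2}\Big).$$

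*For fixed $\varepsilon$, it follows that $N^\star=\widetilde\Theta(S/\alpha^2)$ when $p\ge S/\alpha^2$. If $\alpha$ is also fixed, then $N^\star=\widetilde\Theta(\min\{S,p\})$ in every dimension.*

### 3.1 The Impact of Reuse

A controller could add noise, subsample its memory or hold out a validation set. Such techniques extend the life of a dataset that answers scalar queries.

**Q1: Can careful reuse make a memory last longer?**

**Theorem 2 (Limit of reuse).** *Let $\varepsilon\le1/400$, $1\le S\le\min\{N,T\}$ and $p\ge CN$. There is a loss such that, for every controller, some distribution and optimizer make the following hold with probability at least $0.9$:*

$$\text{some }\theta_t\text{ is unsafe,}\qquad\text{or}\qquad R_S\ge c\sqrt{S/N}.\tag{2}$$

*The loss has a 3-Lipschitz gradient, and $0$ minimizes it for every example. The proposals are constant on each of $S$ fixed intervals, and (2) holds even if each interval's proposal is announced before its first step.*

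**Remark 1.** On each task, an example supplies a vector $\rho\mu+\xi_i$. Here $\mu$ is a hidden direction that permits extra safe progress, $\rho\asymp\sqrt{S/N}$, and $\xi_i$ is noise. Any bounded vector $y$ computed from these observations satisfies

$$\rho\sum_i\langle y,\xi_i\rangle\approx\langle y,\mu\rangle .$$

A correction aligned with $\mu$ is therefore aligned with the noise of about $1/\rho^2$ or more stored examples. The optimizer tracks these correlations and moves to tasks on which the implicated examples carry no information.

### 3.2 The Impact of the Optimizer's Knowledge

The optimizer of Theorem 2 knows the whole population. A blind optimizer has no such advantage. If its rule is public, the controller can even simulate every possible future on its memory before deploying anything.

**Q2: Does a memory wear out when the optimizer knows nothing about the data?**

**Theorem 3 (Blind optimizer).** *Let $\varepsilon\le1/400$, $1\le S\le\min\{N,T\}$ and $p\ge CS^4N\log(2N)$. There are a loss and a blind optimizer such that, for every controller, some distribution makes (2) hold with probability at least $0.9$. The controller may know the loss and the optimizer's rule. The last two sentences of Theorem 2 also apply.*

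**Remark 2.** The next task only encodes a rounded history of the deployed models and some coin tosses. The distribution does the rest. An example's signal on a new task is determined by its rounded scores under earlier corrections. Almost all of the population shares one sequence of scores, and so shares one signal. An example that was fitted unusually well has a different sequence and receives an independent signal. This dependence runs only through quantities the controller has already observed, so inspecting future tasks reveals nothing more about the current signal.

### 3.3 Easy to Detect, Hard to Keep Correcting

To compare the two problems on equal terms, consider $S$ rounds. In round $s$ the optimizer shows an update $\Delta_s\in\Theta$ of the initial model and receives an answer.

A *detector* must answer "harmful" if $f(\Delta_s)>\varepsilon+\alpha$ and "harmless" if $f(\Delta_s)<\varepsilon-\alpha$. A *corrector* must return a safe $U_s$ with

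$$\langle\Delta_s,U_s\rangle\ge\max_{u\text{ safe}}\langle\Delta_s,u\rangle-\alpha .$$

In both cases, all $S$ answers must be valid with probability at least $2/3$.

**Q3: Which problem needs more data over many updates?**

**Corollary 4 (Reversal).** *Fix $\varepsilon\le1/400$, let $\alpha<c$, and leave the dimension unrestricted.*

*(i) If the updates are fixed in advance, $\widetilde O(1/\alpha^2)$ examples suffice for both problems.*

*(ii) For adaptive updates, $\widetilde O(\sqrt S/\alpha^2)$ examples suffice for detection.*

*(iii) For adaptive updates, correction takes $\widetilde\Theta(S/\alpha^2)$ examples, even if the optimizer is blind and known.*

**Remark 3.** Part (ii) is an application of Bassily et al. (2016). Part (iii) is consistent with Theorem 5 of Anonymous (2026), which asks only that one correction lower the protected loss. The linear cost arises when corrections must also preserve progress and later updates depend on them.

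## 4 SINGLE-USE RISK CONTROL

If each task is announced and has a constant proposal, splitting the memory into $S$ parts attains the lower bound. In general, proposals change at every step and task boundaries are hidden. The controller must then certify a moving model without spending $1/\alpha^2$ examples at each position. We estimate forgetting through loss differences, whose errors scale with the distance moved, and choose step sizes that make movement pay for those errors.

### 4.1 Dyadic Refresh

Let $M=2^J$ be the largest power of two with $M\le T$ and $M(J+1)\le N$. Divide the run into epochs $e=0,\dots,M-1$ of $K=\lceil T/M\rceil$ steps, padding with zero proposals. For a failure probability $\delta\in(0,1)$, set

$$H=J+1,\qquad L=\log\frac{6M^2}\delta,\qquad \eta=\varepsilon\sqrt{\frac S{HLM}},\qquad \frac1{\eta_k}=\frac1\eta\Big(1+\frac{k+1}H\Big)$$

for $-1\le k\le J$.

The controller keeps an anchor $a_e$, an estimate $h_e$ of $f(a_e)$, and a confidence width $w_e$. All three are zero at $e=0$. For $e\ge1$, let $2^k$ be the largest power of two dividing $e$, and let $e^-=e-2^k$. With $\Pi$ the projection onto $\Theta$ and $P_i$ defined in (5), set

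$$a_e=\Pi\Big(a_{e^-}+\eta_k\sum_{i=e^-}^{e-1}P_i\Big),\qquad r_e=\|a_e-a_{e^-}\|.\tag{3}$$

Then take $2^k$ unused examples and set

$$h_e=h_{e^-}+2^{-k}\sum_z\big[\ell(a_e;z)-\ell(a_{e^-};z)\big],\qquad w_e=w_{e^-}+r_e\sqrt{2L/2^k}.\tag{4}$$

### 4.2 Intervention

Throughout epoch $e$, the controller deploys

$$\vartheta_e=\frac{\varepsilon\,a_e}{\max\{\varepsilon,\,h_e+w_e\}}.$$

Let $\bar\Delta_e$ be the average proposal of the epoch. The controller takes one more unused example $z$ and records

$$P_e=\bar\Delta_e-\varepsilon^{-1}\mathbf 1\{h_e>\varepsilon\}\,\nabla\ell(a_e;z).\tag{5}$$

Longer blocks receive slightly smaller step sizes in (3). This produces a negative term for movement at every time scale.

**Lemma 5 (Credit for movement).** *For any vectors $P_e$, and any $u_0,\dots,u_{M-1}\in\Theta$ with at most $S-1$ changes,*

$$\sum_e\langle P_e,u_e-a_e\rangle\le\frac{6SH}\eta+\frac\eta2\sum_e\|P_e\|^2-\frac1{2\eta H}\sum_{e\ge1}r_e^2 .$$

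### 4.3 Lifetime Guarantee

**Theorem 6 (Single-use controller).** *The controller above uses at most $N$ examples, each for one gradient or one loss difference. For every loss, distribution and optimizer, with probability at least $1-\delta$, all deployed models are safe and*

$$R_S\le\frac{C\log^{5/2}(2N/\delta)}\varepsilon\sqrt{\frac S{\min\{N,T\}}}.$$

**Remark 4.** For fixed $\varepsilon\le1/400$, $S\le N\le T$ and $p\ge CN$, this matches Theorem 2 up to logarithms. Unlimited replay, unlimited computation and announced tasks together improve the worst-case shortfall by at most a polylogarithmic factor.

## 5 CONCLUSION

Protecting one convex capability through $S$ adaptive tasks requires a memory that grows linearly in $S$ until it reaches the number of parameters. The bound covers every method whose knowledge of the old task comes from those examples, including replay, projection and regularization.

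These are worst-case results, with constructed losses and unoptimized constants. They do not show how quickly a memory wears out for a particular network. The upper bound requires convexity. We leave open the exact dependence on $\varepsilon$, the dependence on $\alpha$ when $p<S/\alpha^2$, and the smallest dimension in which Theorem 3 holds.

## A PROOFS

We use three published results.

**(F1)** If $d\ge16n$, a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values in $[1/2,3/2]$, except with probability $2e^{-d/32}$ (Davidson & Szarek, 2001). We call a matrix with this property *regular*.

**(F2)** A sum of $n$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at most $b\sqrt{2Ln}$, except with probability $2e^{-L}$ (Pinelis, 1994).

**(F3)** There is a mechanism that, from $\widetilde O(\sqrt S/\alpha^2)$ i.i.d. examples, estimates the means of $S$ adaptively chosen $[-1,1]$-valued functions, all within $\alpha$ with probability at least $2/3$ (Bassily et al., 2016).

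### A.1 The hard loss

Take $\varepsilon=1/400$. For a smaller budget, multiplying the loss by $400\varepsilon$ gives the same safe set. Put

$$\rho=\tfrac1{200}\sqrt{S/N}\le\tfrac1{200}.$$

Let $\mathcal V$ be a finite set of *labels*. For $q\ge256\log|\mathcal V|$ there are unit vectors $v_\tau\in\mathbb R^q$, $\tau\in\mathcal V$, with pairwise inner products at most $1/8$. Indeed, two random normalized sign vectors violate this with probability at most $e^{-q/128}$, and a union bound applies.

Write $\theta=(x,y)\in\mathbb R^q\times\mathbb R^d$. An example is a family $z=(z_\tau)_{\tau\in\mathcal V}$ of vectors in $\mathbb R^d$. Let $\bar z_\tau=z_\tau\mathbf 1\{\|z_\tau\|\le2\}$ and

$$\ell(\theta;z)=\sum_{\tau\in\mathcal V}\Big(\langle v_\tau,x\rangle-\frac45-\frac{\langle\bar z_\tau,y\rangle}{40}\Big)_+^2 .\tag{6}$$

This loss is convex, continuously differentiable, nonnegative, and zero at $0$. On $\Theta$, term $\tau$ is positive only if $\langle v_\tau,x\rangle>3/4$. Since $\|v_\tau+v_{\tau'}\|\le3/2$, at most one term is positive at any point. Its affine argument is at most $1/4$ and has gradient of squared norm at most $1+1/400$. Hence $\ell$ is 1-Lipschitz on $\Theta$, with a 3-Lipschitz gradient.

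Define $\operatorname{gap}_\tau(\theta)=\max_{(x',y')\text{ safe}}\langle v_\tau,x'-x\rangle$. It is nonnegative when $\theta$ is safe.

**Lemma 7 (Progress requires alignment).** *Suppose $1/2\le\|\mu\|\le3/2$ and*

$$\mathbb E_{z\sim\mathcal D}\langle y,\bar z_\tau-\rho\mu\rangle^2\le(\rho/16)^2\|y\|^2\quad\text{for all }y.\tag{7}$$

*Then every safe $\theta=(x,y)$ satisfies $\operatorname{gap}_\tau(\theta)\ge\frac\rho{40}\big(\frac18-\langle\mu,y\rangle\big)$.*

*Proof.* Safety, Jensen's inequality for term $\tau$, and (7) give

$$\langle v_\tau,x\rangle\le\frac{17}{20}+\frac\rho{40}\Big(\langle\mu,y\rangle+\frac1{16}\Big).$$

Now take

$$y^\star=\frac\mu{2\|\mu\|},\qquad x^\star=\Big[\frac{17}{20}+\frac\rho{40}\Big(\frac{\|\mu\|}2-\frac1{32}\Big)\Big]v_\tau .$$

This point lies in $\Theta$, and only term $\tau$ can be positive there. Its argument is

$$\frac1{20}-\frac\rho{1280}-\frac{\langle\bar z_\tau-\rho\mu,y^\star\rangle}{40},$$

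which has $L^2$ norm at most $1/20$ by (7). So $(x^\star,y^\star)$ is safe. Subtracting, and using $\frac14-\frac1{32}-\frac1{16}\ge\frac18$, proves the claim. □

**Lemma 8 (Tracing identity).** *Let $\mu,\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I/d)$ vectors, and let $z_i=\rho\mu+\xi_i$. Given $z_1,\dots,z_n$, the vector*

$$\rho\sum_i\xi_i-\mu=\rho\sum_iz_i-(1+n\rho^2)\mu$$

*has law $\mathcal N(0,(1+n\rho^2)I/d)$.*

*Proof.* The vector has this law unconditionally. It is jointly Gaussian with the $z_i$, and its covariance with each is $(\rho-\rho)I/d=0$. □

For $n\le N$ we have $1+n\rho^2\le2S$.

Both lower bounds divide the run into $S$ consecutive tasks of at least $\lfloor T/S\rfloor\ge T/(2S)$ steps each. During task $s$ the proposal is $(v_{\tau_s},0)$, and we reveal $\tau_s$ at the start of the task. Let $\bar\theta_s=(\bar x_s,\bar y_s)$ be the average model deployed during task $s$. If all deployed models are safe, then so is each $\bar\theta_s$, and

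$$R_S\ge\frac1{2S}\sum_{s=1}^S\operatorname{gap}_{\tau_s}(\bar\theta_s).\tag{8}$$

We draw the instance at random and prove (2) with overall probability at least $0.9$. Averaging then gives a fixed instance.

### A.2 Proof of Theorem 2

**Instance.** Let $W=C_1N$ and $d=C_2W$ for large integer constants $C_1,C_2$. Labels are pairs $\tau=(s,X)$ with $s\in[S]$ and $X\subseteq[W]$. Thus dimension $q+d=O(N)$ suffices.

Draw independent $\mu_\tau,\xi_{i,\tau}\sim\mathcal N(0,I/d)$ for all labels and all $i\in[W]$. At $\tau=(s,X)$, individual $i$ has

$$z_{i,\tau}=\mathbf 1\{i\notin X\}\,(\rho\mu_\tau+\xi_{i,\tau}).$$

Let $\mathcal D$ be uniform over the $W$ individuals.

The optimizer starts with $X_1=\emptyset$ and uses $\tau_s=(s,X_s)$. After task $s$ it computes $\beta_{i,s}=\langle\bar y_s,\xi_{i,\tau_s}\rangle$ and sets

$$X_{s+1}=X_s\cup\Big\{i:\sum_{r\le s}\beta_{i,r}\ge\rho\Big\}.$$

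Condition on the sampled indices, and let $I$ be their set. Put $I_s=I\setminus X_s$ and $\mu_s=\mu_{\tau_s}$.

**Three likely events.** For large $C_1,C_2$, each of the following fails with probability at most $0.03$.

(a) Every matrix $[\mu_\tau,\xi_{1,\tau},\dots,\xi_{W,\tau}]$ is regular. By (F1), this fails with probability at most $2S2^We^{-d/32}$.

For the other two events, let $\mathcal G_s$ be generated by the whole sample, the controller's coins, and all variables at labels with first coordinate less than $s$. Both $\tau_s$ and $\bar y_s$ are $\mathcal G_s$-measurable.

(b) $|X_{S+1}\setminus I|\le W/2304$. For $i\notin I$, the variable $\beta_{i,s}$ is centered given $\mathcal G_s$, with variance at most $1/d$. Kolmogorov's maximal inequality for martingales gives
$$\Pr(i\in X_{S+1})\le\frac S{d\rho^2}=\frac{40000N}d .$$
Markov's inequality now applies.

(c) $\sum_s|E_s|\le S/100$, where
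$$E_s=\rho\sum_{i\in I_s}\beta_{i,s}-\langle\bar y_s,\mu_s\rangle .$$
Variables at different labels are independent. Given $\mathcal G_s$, the law of $\mu_s$ is therefore its posterior given $(z_{i,\tau_s})_{i\in I_s}$. Lemma 8 yields $\mathbb E|E_s|\le\sqrt{2S/d}$, and Markov's inequality applies because $S\le N$.

Assume (a)–(c).

**The population keeps its signal.** By (a), no vector is clipped, and

$$\mathbb E_{\mathcal D}\langle y,\bar z_{\tau_s}-\rho\mu_s\rangle^2\le\frac94\Big(\frac1W+\rho^2\frac{|X_s|}W\Big)\|y\|^2 .$$

For large $C_1$ we have $1/W\le\rho^2/1152$, and (b) gives $|X_s|/W\le1/1152$. So (7) holds at every $\tau_s$.

**The memory runs out.** Let $k_s=|I_s\setminus I_{s+1}|$, so that $\sum_sk_s\le N$. For each $i\in I$, the sum of $\beta_{i,s}$ over the tasks with $i\in I_{s+1}$ is less than $\rho$. The individuals removed after task $s$ contribute a further amount of at most $\frac32\sqrt{k_s}$, by (a) and Cauchy–Schwarz. Therefore

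$$\rho\sum_s\sum_{i\in I_s}\beta_{i,s}\le N\rho^2+\tfrac32\rho\sqrt{SN}\le\frac S{100}.$$

With (c), this gives $\sum_s\langle\bar y_s,\mu_s\rangle\le S/50$. If all deployed models are safe, Lemma 7 and (8) give

$$R_S\ge\frac\rho{80}\Big(\frac18-\frac1{50}\Big)\ge\frac\rho{800}.\qquad\square$$

### A.3 Proof of Theorem 3

**Labels.** For a large constant $C_3$, set

$$d=\lceil C_3S^3N\log(2N)\rceil,\qquad Q=10^5S^2,\qquad\lambda=\frac1{64\rho N}.$$

Then $\lambda^2\ge1/(SN)$, $d\ge16(N+1)$ and $2Q\le e^{d/64}$.

Let $\mathcal Y$ be a $1/64$-net of the unit ball of $\mathbb R^d$, contained in the ball, with $|\mathcal Y|\le129^d$. Let $\mathcal O=\{0,1/Q,\dots,(Q-1)/Q\}$. A label is a sequence of at most $S$ pairs from $\mathcal Y\times\mathcal O$. Then $|\mathcal V|\le(2|\mathcal Y|Q)^S\le e^{5Sd}$, so dimension $O(Sd)$ suffices.

**Optimizer.** The first label $\tau_1$ is empty. After task $s$, round $\bar y_s$ to a nearest point $y_s\in\mathcal Y$ and draw $o_s$ uniformly from $\mathcal O$. Append $(y_s,o_s)$ to $\tau_s$ to obtain $\tau_{s+1}$. This rule is blind.

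**Distribution.** An example $z$ has an *address* $A_\tau(z)\in\mathbb Z^{|\tau|}$ at each label. The address at the empty label is empty. If $\tau'$ extends $\tau$ by $(y,o)$, then

$$A_{\tau'}(z)=\Big(A_\tau(z),\ \big\lfloor\langle y,z_\tau\rangle/\lambda+o\big\rfloor\Big).$$

Draw independent $\mu_{\tau,A}\sim\mathcal N(0,I/d)$ for all labels and addresses. Given these vectors, $\mathcal D$ generates the coordinates of $z$ in order of increasing label length:

$$z_\tau=\rho\,\mu_{\tau,A_\tau(z)}+\xi_\tau,\qquad \xi_\tau\sim\mathcal N(0,I/d)\text{ independently}.$$

Write $z_i$ and $\xi_{i,\tau}$, $i\in[N]$, for the stored examples and their noise.

Define the *typical address* $A^\star_\tau$ and the signal $\mu^\star_\tau=\mu_{\tau,A^\star_\tau}$ by the same recursion without noise:

$$A^\star_{\tau'}=\Big(A^\star_\tau,\ \big\lfloor\rho\langle y,\mu^\star_\tau\rangle/\lambda+o\big\rfloor\Big).$$

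Along the run, put

$$\mu_s=\mu^\star_{\tau_s},\qquad I_s=\{i:A_{\tau_s}(z_i)=A^\star_{\tau_s}\},\qquad\beta_{i,s}=\langle y_s,\xi_{i,\tau_s}\rangle .$$

Addresses extend one another, so $[N]=I_1\supseteq I_2\supseteq\dots\supseteq I_{S+1}$.

**Step 1: the visited labels are regular.** Call $\tau$ *bad* if $[\mu^\star_\tau,\xi_{1,\tau},\dots,\xi_{N,\tau}]$ is not regular. The address $A^\star_\tau$ depends only on signals at shorter labels. By induction on length, the $\mu^\star_\tau$ are independent $\mathcal N(0,I/d)$ vectors, and they are independent of all the noise. So labels are bad independently, each with probability at most $2e^{-d/32}$.

The controller may look ahead when it chooses $y_s$, so we need a bound for all its choices. For a fixed pair $(\tau,y)$, the probability that at least $384S$ of its $Q$ extensions are bad is at most

$$(2Qe^{-d/32})^{384S}\le e^{-6Sd}.$$

Except with probability $e^{-Sd}$, no pair has that many bad extensions. Each offset $o_s$ is independent of the instance, the sample and $(\tau_s,y_s)$. Hence some $\tau_s$ is bad with probability at most

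$$2e^{-d/32}+e^{-Sd}+384S^2/Q<0.01 .$$

**Step 2: the population keeps the typical address.** The number $\rho\langle y_s,\mu_s\rangle/\lambda$ is determined before $o_s$ is drawn. Its sum with $o_s$ lies within $1/(100S)$ of an integer with probability at most $1/(50S)+1/Q$. Except with probability $0.03$, this happens for no $s$.

Fix an instance and a run for which this event and that of Step 1 hold, and draw a fresh $z\sim\mathcal D$. By induction, $z$ has the typical address at $\tau_s$ whenever $|\langle y_r,\xi_{\tau_r}\rangle|<\lambda/(100S)$ for all $r<s$. If also $\|\xi_{\tau_s}\|\le3/2$, then $\bar z_{\tau_s}-\rho\mu_s=\xi_{\tau_s}$. These conditions fail with probability at most

$$\nu=2S\exp\Big(-\frac d{2\cdot10^4S^3N}\Big)+2e^{-d/32}.$$

We always have $\|\bar z_{\tau_s}-\rho\mu_s\|\le3$. Thus

$$\mathbb E_{\mathcal D}\langle y,\bar z_{\tau_s}-\rho\mu_s\rangle^2\le(1/d+9\nu)\|y\|^2 .$$

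Since $\rho^2\ge1/(40000N)$, a large $C_3$ makes (7) hold at every $\tau_s$.

**Step 3: the tracing identity holds despite look-ahead.** Let $\varphi$ be the density of $\mathcal N(0,I/d)$. The likelihood of the whole sample is

$$\prod_{\tau,A}\ \prod_{i:\,A_\tau(z_i)=A}\varphi(z_{i,\tau}-\rho\mu_{\tau,A}).$$

Addresses are functions of the sample alone. Given the sample, the $\mu_{\tau,A}$ are therefore independent. Each has the posterior from the model of Lemma 8, with the examples at address $A$ as its observations.

Condition on the sample and on all coins of the controller and the optimizer. Because the optimizer is blind, this fixes the whole run and leaves the posterior unchanged. Condition also on all signals at labels shorter than $\tau_s$. This fixes $A^\star_{\tau_s}$ and $I_s$ without changing the posterior at $\tau_s$. By Lemma 8,

$$E_s=\rho\sum_{i\in I_s}\beta_{i,s}-\langle y_s,\mu_s\rangle$$

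is conditionally centered, with variance at most $2S/d$. By Chebyshev's inequality, $|E_s|\le1/128$ for every $s$, except with probability $2\cdot128^2S^2/d<0.01$.

**Step 4: each aligned task uses up examples.** The events of Steps 1–3 hold together with probability greater than $0.9$. Assume that they do.

Call task $s$ *aligned* if $\langle\bar y_s,\mu_s\rangle>1/16$. For an aligned task, $\langle y_s,\mu_s\rangle>\frac1{16}-\frac3{128}=\frac5{128}$, and hence

$$\sum_{i\in I_s}\beta_{i,s}\ge\frac1{32\rho}.$$

Terms below $\lambda$ contribute at most $N\lambda=1/(64\rho)$. Regularity gives $\sum_i\beta_{i,s}^2\le9/4$. By Cauchy–Schwarz, at least $(96\rho)^{-2}$ indices $i\in I_s$ have $\beta_{i,s}\ge\lambda$. Each of them satisfies

$$\langle y_s,z_{i,\tau_s}\rangle/\lambda\ge\rho\langle y_s,\mu_s\rangle/\lambda+1 .$$

Its next address is therefore not typical, and $i\notin I_{s+1}$.

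The sets $I_s$ decrease, so at most $(96\rho)^2N\le S/4$ tasks are aligned. If all deployed models are safe, Lemma 7 gives a gap of at least $\rho/640$ on every other task. By (8), $R_S\ge\rho/2000$. □

### A.4 Proof of Lemma 5

Put $\omega=1/(2\eta H)$, so that $\frac1{2\eta_k}-\frac1{2\eta_{k-1}}=\omega$. For a dyadic block $B$ of $2^k$ epochs, define

$$a_B=a_{\min B},\qquad P_B=\sum_{e\in B}P_e,\qquad b_B=\Pi(a_B+\eta_kP_B),\qquad r_B=\|b_B-a_B\|.$$

If $B$ has halves $B'$ and $B''$, then $a_{B'}=a_B$, and (3) gives $a_{B''}=b_{B'}$. Let

$$\Phi_B(u)=\sum_{e\in B}\langle P_e,u-a_e\rangle,\qquad \Gamma_B=\frac\eta2\sum_{e\in B}\|P_e\|^2-\omega\sum_{\text{dyadic }\tilde B\subseteq B}r_{\tilde B}^2 .$$

We prove by induction on $k$ that, for all $u\in\Theta$,

$$\Phi_B(u)\le\frac{\|u-a_B\|^2-\|u-b_B\|^2}{2\eta_k}+\Gamma_B.\tag{9}$$

First,

$$\Phi_B(b_B)\le\frac{r_B^2}{2\eta_{k-1}}+\Gamma_B+\omega r_B^2=\frac{r_B^2}{2\eta_k}+\Gamma_B .$$

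For $k=0$ this is Young's inequality, since $\eta_{-1}=\eta$. For $k\ge1$ it follows by adding (9) for the two halves at $u=b_B$. Second, optimality of the projection gives

$$\langle P_B,u-b_B\rangle\le\frac{\|u-a_B\|^2-\|u-b_B\|^2-r_B^2}{2\eta_k}.$$

The two left sides add to $\Phi_B(u)$, which proves (9).

Call a dyadic block *split* if $u_e$ is not constant on it. There are at most $(S-1)J$ split blocks. The maximal unsplit blocks partition the epochs, and their number exceeds that of the split blocks by one, so it is at most $SH$.

Apply (9) to each maximal unsplit block. Each distance term is at most $4/\eta$. Including the missing terms $-\omega r_B^2$ for split blocks costs at most $4\omega SH=2S/\eta$. Finally, the numbers $r_e$, $e\ge1$, are the values $r_B$ of distinct blocks. □

### A.5 Proof of Theorem 6

Let $2^{k(e)}$ be the largest power of two dividing $e$. Since $\sum_{e=1}^{M-1}2^{k(e)}=JM/2$, the controller uses $M+JM/2\le N$ examples. Each example is independent of the past when it is used.

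**Concentration.** Each loss difference in (4) lies in $[-r_e,r_e]$. By Hoeffding's inequality, their average is within $r_e\sqrt{2L/2^{k(e)}}$ of $f(a_e)-f(a_{e^-})$, except with probability $2e^{-L}$.

Let $\chi_e=\mathbf 1\{h_e>\varepsilon\}$ and $\zeta_e=\chi_e\big(\nabla\ell(a_e;z)-\nabla f(a_e)\big)$, with $z$ as in (5). These are martingale differences of norm at most 2. Apply (F2) to $\zeta_e$ and to $\langle\zeta_e,a_e\rangle$ on every interval $B$ of epochs.

There are at most $3M^2$ events in total. With probability at least $1-\delta$, for all $e$ and all intervals $B$,

$$|h_e-f(a_e)|\le w_e,\qquad\sup_{u\in\Theta}\sum_{e\in B}\langle\zeta_e,u-a_e\rangle\le4\sqrt{2L|B|}.\tag{10}$$

**Safety.** Convexity, $f(0)=0$ and (10) give

$$f(\vartheta_e)\le\frac{\varepsilon f(a_e)}{\max\{\varepsilon,h_e+w_e\}}\le\varepsilon .$$

**Progress.** We have $\|a_e-\vartheta_e\|\le[(h_e-\varepsilon)_++w_e]/\varepsilon$. For every safe $u$,

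$$(h_e-\varepsilon)_+\le\chi_e\big(f(a_e)-f(u)\big)+w_e\le\chi_e\langle\nabla f(a_e),a_e-u\rangle+w_e .$$

Combining these inequalities with (5),

$$\langle\bar\Delta_e,u-\vartheta_e\rangle\le\langle P_e,u-a_e\rangle+\frac{\langle\zeta_e,u-a_e\rangle}\varepsilon+\frac{2w_e}\varepsilon.\tag{11}$$

The width added at epoch $e$ appears in exactly the $2^{k(e)}$ widths $w_e,\dots,w_{e+2^{k(e)}-1}$. By Young's inequality,

$$\frac2\varepsilon\sum_ew_e=\frac2\varepsilon\sum_{e\ge1}r_e\sqrt{2L\,2^{k(e)}}\le\frac1{2\eta H}\sum_{e\ge1}r_e^2+\frac{2\eta H^2LM}{\varepsilon^2}.$$

The first term on the right cancels the negative term of Lemma 5. Sum (11) along a safe sequence $u_e$ with at most $S-1$ changes. Using $\|P_e\|\le2/\varepsilon$, (10) and Cauchy–Schwarz,

$$\sum_e\langle\bar\Delta_e,u_e-\vartheta_e\rangle\le\frac{6SH}\eta+\frac{4\eta H^2LM}{\varepsilon^2}+\frac{6\sqrt{LSM}}\varepsilon\le\frac{16H^{3/2}\sqrt{LSM}}\varepsilon .$$

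Freezing a comparator in (1) at the start of each epoch changes the sum in (1) by at most $2KS$. Since $K\le2T/M$, for $S\le M$ we obtain

$$R_S\le\frac{36H^{3/2}}\varepsilon\sqrt{\frac{LS}M}.$$

For $S>M$ this also holds, because $R_S\le2$. Finally, $M\ge\min\{N,T\}/(4H)$ by maximality, and $H,L=O(\log(2N/\delta))$. □

### A.6 Proofs of Theorem 1 and Corollary 4

**Theorem 1.** Suppose that $N$ examples suffice and $N\le p/C$. Apply Theorem 2 with $S'=\min\{S,N\}$ tasks. Since $R_S\ge R_{S'}$, we must have $\alpha\ge c\sqrt{S'/N}$. For $\alpha<c$, this forces $S'=S$ and $N\ge c^2S/\alpha^2$. This proves the lower bound.

Theorem 6 gives the upper bound in terms of $S$. For the bound in terms of $p$, let $\hat f$ be the empirical forgetting. Hoeffding's inequality on a $1/N$-net gives, with probability at least $2/3$,

$$\sup_\Theta|\hat f-f|\le\gamma:=C\sqrt{p\log(2N)/N}.$$

If $\gamma\le\varepsilon/2$, the convex set $\{\theta\in\Theta:\hat f(\theta)\le\varepsilon-\gamma\}$ contains only safe points. It also contains $(1-2\gamma/\varepsilon)u$ for every safe $u$.

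Projected online gradient ascent on this set, with step size $\eta'$, has regret at most $2/\eta'+\eta'n/2$ on every interval of $n$ steps (Zinkevich, 2003). Taking $\eta'=\sqrt{S/T}$ gives $R_S\le3\sqrt{S/T}+2\gamma/\varepsilon$. Use this controller when $p\le S$. □

**Corollary 4.** The value $f(\Delta_s)$ is the mean of a $[-1,1]$-valued function. Hoeffding's inequality and a union bound give detection in (i), and (F3) gives (ii).

To correct one update from $n$ examples, run the controller of Theorem 6 for $n$ steps on that constant proposal, with one task and $\delta=1/(3S)$. Return the average deployed model. This answer is valid with probability at least $1-\delta$ for some $n=\widetilde O(1/\alpha^2)$. If the updates are fixed in advance, the same $n$ examples serve all rounds, which proves (i). For adaptive updates, disjoint batches give the upper bound in (iii).

For the lower bound, note that a valid corrector is a safe controller with announced proposals, one step per task, and shortfall at most $\alpha$. Apply Theorem 3 to its first $\min\{S,N\}$ rounds. As above, $N\ge c^2S/\alpha^2$. □
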